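# Support Estimation with Sampling Artifacts: Exact Localization and Sharp Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized weighted Chebyshev support estimator of Chien, Milenkovic and Nedich is computed by restricting a semi-infinite program to an interval $[n/k,CL]$ and then to a grid, where $L$ is the degree of the estimator. They proved that $C=6.5$ is admissible for noiseless samples. For the Poisson repeat channel they left the constant open and used $C=2$. We determine the smallest admissible endpoint for every repeat channel that can output a single copy. For noiseless samples, $6.5$ can be replaced by $4.236$ but not by $4.235$. For small samples we prove that the shorter interval $[n/k,\,n/k+2L/\beta]$ suffices, where $\beta$ is the probability that a sample is not deleted. When the regularization is weak, $2/\beta$ is a sharp threshold for the estimator itself: its worst-case risk tends to zero above this value and to infinity below it. We also give explicit grids with nonasymptotic error bounds and an optimal leading constant, and we determine the convergence rate of the computed coefficients.

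## 1 Introduction

Counting the species in a habitat, the words in a vocabulary, or the mutating sites in a genome amounts to estimating the support size of a distribution. When samples are scarce, most of the support is unseen, and accurate estimators rely on polynomial approximation. Real records also lose some samples and duplicate others.

Chien, Milenkovic and Nedich [1] modelled these artifacts by a Poisson repeat channel. They chose a polynomial estimator of degree $L$ by minimizing a bound on its bias and variance. With $n$ samples and nonzero masses at least $1/k$, this program has one constraint for each $\lambda\in[n/k,n]$. Two theorems make it tractable.

- The localization theorem [1, Theorem 3.2] restricts $\lambda$ to $[n/k,6.5L]$, for noiseless samples and $L=\lfloor0.558\log k\rfloor$. No localization is proved for the Poisson repeat channel, where the endpoint $2L$ is chosen empirically.
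- The discretization theorem [1, Theorem 3.3] shows that a grid of spacing $d$ changes the optimal value by $O(d^2)$, with an unspecified constant. The coefficients converge at this rate if the optimum is a strict minimum of order one.

Our main results, Theorems 3.1 and 3.2, give the exact localization endpoint, with or without a channel, and a shorter interval for small samples. They show that the endpoint matters statistically. At the repetition rate $0.5$ used in [1], the empirical endpoint $2L$ produces an estimator whose worst-case normalized risk grows at least like a power of $k$, whereas the endpoint $5.09L$ produces a consistent one. Theorems 3.3 and 3.4 sharpen the discretization theorem.

**Prior work.** Wu and Yang [3] found the order of the noiseless sample complexity using Chebyshev polynomials. Polyanskiy and Wu [4] studied related bias–variance programs by duality and complex analysis. The noiseless versions of both theorems of [1] appear in [2], and we know of no later improvement of either.

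Localization of a single weighted polynomial is due to Mhaskar and Saff [5, 6]. We use their maximum principle argument and the classical potential for the weight $e^{-x}$. Our grid bound is a weighted analogue of the Ehlich–Zeller inequality [7]. Its proof uses the normal derivative approach to Bernstein inequalities, due to Baran and Totik (see [8]). Still [9] related discretization rates to the order of the minimum in general semi-infinite programs. Solving such programs by polynomial approximation and semidefinite programming is treated by Papp [10].

Section 2 sets up the problem, Section 3 states the results, and Section 4 evaluates the constants. The proofs are in the Supplement.

## 2 Problem formulation and polynomial estimators

For real $k>1$, let $D_k$ be the set of discrete distributions whose nonzero masses are at least $1/k$. The support size is $S\le k$. As in the analysis of [1], the number of samples is Poisson with mean $n>0$.

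A repeat channel replaces each sample independently by $R$ copies. We assume $\mathbb P(R=1)>0$ and write
$$\phi(z)=\mathbb Ez^R,\qquad \beta=1-\phi(0),\qquad \psi=\frac{\phi-\phi(0)}{\beta},\qquad \alpha=\frac nk .$$
Noiseless sampling has $\phi(z)=z$. The Poisson repeat channel has $\phi(z)=e^{\eta(z-1)}$.

A symbol of mass $\lambda/n$ is seen $l$ times with probability $p_l(\lambda)$, where
$$\sum_l p_l(\lambda)z^l=e^{\lambda(\phi(z)-1)}=e^{-\beta\lambda}e^{\beta\lambda\psi(z)} .\tag{1}$$
Thus $p_l(\lambda)=e^{-\beta\lambda}q_l(\beta\lambda)$, where $q_l$ is a polynomial of degree exactly $l$ with nonnegative coefficients.

For $L\ge1$, let $Poly(L)=\{u\in\mathbb R^{L+1}:u_0=-1\}$. The coefficients used in [1] are $a_l=u_l/l!$. Given the observed counts $N_i'$, the vector $u$ defines the estimator
$$\hat S=\sum_i\big(1+u_{N_i'}\mathbf 1\{N_i'\le L\}\big).$$
Put
$$f(u,\lambda)=\sum_{l=0}^Lu_lp_l(\lambda),\qquad g(u,\lambda)=\frac1k\sum_{l=0}^Lu_l^2p_l(\lambda)+f(u,\lambda)^2 .\tag{2}$$
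A symbol of mass $\lambda/n$ contributes $f(u,\lambda)$ to the bias. Independence and the Cauchy–Schwarz inequality give the risk bound of [1]:
$$\sup_{D_k}\mathbb E\Big(\frac{\hat S-S}k\Big)^2\le\Phi(u):=\sup_{\lambda\ge\alpha}g(u,\lambda).$$
The supremum in [1] is over $[\alpha,n]$. By Theorem 3.2(a), the two suprema agree once $n\ge\alpha+2L/\beta$.

Each $g(\cdot,\lambda)$ is a positive definite quadratic form, so $\Phi$ has a unique minimizer $u^\star$ on $Poly(L)$. Let $t^\star=\Phi(u^\star)$. When $\lambda$ is restricted to a finite grid $\mathcal G\subset[\alpha,\infty)$, we write $u_{\mathcal G}$ and $t_{\mathcal G}$ for the minimizer and the value.

The optimality condition for convex minimax problems provides a probability measure $\mu$, carried by the maximizers of $g(u^\star,\cdot)$, such that
$$\int\nabla_{u_1,\dots,u_L}\,g(u^\star,\lambda)\,d\mu(\lambda)=0 .\tag{3}$$
The analogous condition holds on a grid. We measure coefficient errors in the norm $\|v\|_\star^2=\int g(v,\lambda)\,d\mu$. Then $\|u^\star\|_\star^2=t^\star$, and (3) gives
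$$\|u-u^\star\|_\star^2=\|u\|_\star^2-t^\star\le\Phi(u)-t^\star\qquad(u\in Poly(L)).\tag{4}$$
Finally, by scaling and continuity, a homogeneous inequality for $g$ holds on $Poly(L)$ if and only if it holds on $\mathbb R^{L+1}$.

## 3 Estimator analysis

**Localization for all sample sizes.** Let $\Lambda$ be the smallest $b$ such that
$$\Phi(u)=\max_{\alpha\le\lambda\le\max(\alpha,b)}g(u,\lambda)\qquad\text{for all }\alpha>0\text{ and all }u\in Poly(L).$$
The localization theorem of [1] says that $\Lambda\le6.5L$ in its setting. To describe $\Lambda$, put $\sigma_l=-p_l'/p_l$ and
$$F=\sum_{l\le L}p_l,\qquad A=\sum_{l\le L}p_l\sigma_l,\qquad B=\sum_{l\le L}\frac{p_l}{\sigma_l},\qquad \Delta=\sqrt{AB}-F .$$
We set $\Delta(\lambda)=\infty$ if $\sigma_l(\lambda)\le0$ for some $l\le L$. Define also
$$C_\star=\min_{0<z<1}\frac{L^{-1}\log k+\log(1/z)}{1-\phi(z)},\tag{5}$$
and let $z_\star$ be the minimizer.

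**Theorem 3.1.** The following hold for every repeat channel as above.

(a) $\Lambda=\sup\{\lambda>0:\Delta(\lambda)>1/k\}$.

(b) For all $k$ and $L$, we have $\Lambda\le\max\{C_\star,\,1.08/\beta\}\,L$.

(c) If the channel is fixed, $L\to\infty$, and $L^{-1}\log k$ stays in a compact subset of $(0,\infty)$, then
$$\Lambda=C_\star L-\frac{5\log L}{2(1-\phi(z_\star))}+O(1).$$

(d) For noiseless samples and $L=\lfloor0.558\log k\rfloor\ge1$, we have $\Lambda\le4.236L$ for every $k$, and $\Lambda>4.235L$ for all large $k$.

**Localization for small samples.** The endpoint $\Lambda$ has to serve every $n$. For a given small $n$ a shorter interval suffices, and we prove it optimal when the regularizer is weak.

Let $\chi$ be the local inverse of $\psi$ at $0$. Fix $\rho\in(0,1]$ such that $\chi$ is analytic and $|\chi|\le1$ on the disc $|\zeta|<\rho$. For noiseless samples we can take $\rho=1$. For the Poisson repeat channel, $\chi(\zeta)=\eta^{-1}\log(1+(e^\eta-1)\zeta)$ and we can take $\rho=e^{-\eta}$. For a fixed channel, consider the regime
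$$L\to\infty,\qquad \frac1L\ll\alpha\ll L,\qquad \liminf\frac{\log k}L>2\log\Big(1+\frac2\rho\Big).\tag{W}$$
When $L\asymp\log k$, the middle condition is the nontrivial range $k/\log k\ll n\ll k\log k$ of [3]. For the degree $L=\lfloor0.558\,\eta\log k\rfloor$ of [1], the last condition holds whenever $\eta\le0.58$.

**Theorem 3.2.**

(a) For all $k,n,L$ and $u$, the supremum $\Phi(u)$ is attained in $[\alpha,\alpha+2L/\beta]$.

(b) Assume (W) and fix $C>0$. Let $\hat u$ minimize $\max_{\alpha\le\lambda\le CL}g(u,\lambda)$ over $Poly(L)$.

- If $C>2/\beta$, then eventually $\hat u=u^\star$, and its worst-case normalized risk is at most
$$t^\star=\exp\big(-(4\sqrt2+o(1))\sqrt{\beta\alpha L}\big)\to0 .$$
- If $C<2/\beta$, there is $c>0$ such that eventually the normalized risk of $\hat u$ is at least $e^{cL}$ at some uniform distribution in $D_k$.

**Remark 3.1.** Part (a) follows from Lemma 6.1, which covers sums of powers of weighted polynomials with general weights. Such an extension was asked for in [1, Remark 3.1] and in [2]. The length $\pi L/2$ quoted there for the unregularized problem belongs to the weight $e^{-|x|}$ on the whole line. On the half-line the constant is $2$.

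**Accuracy of the discretized method.** Call a finite set $\mathcal G\subset[\alpha,\infty)$ *$\varepsilon$-accurate* if $\max_{\mathcal G}g(u,\cdot)\ge(1-\varepsilon)\Phi(u)$ for all $u$. Let $L'=L+1.2L^{1/3}$. For an integer $s>L'$ and $j=1,\dots,s$, define $\xi_j\in(0,\pi)$ and $\lambda_j$ by
$$L'\xi_j+L\sin\xi_j=\Big(j-\frac12\Big)\frac{\pi L'}s,\qquad \lambda_j=\alpha+\frac L\beta(1-\cos\xi_j).\tag{6}$$

**Theorem 3.3.**

(a) Let $h=\pi L'/(2s)$. For all $k,n,L$, the grid $\mathcal G=\{\lambda_1,\dots,\lambda_s\}$ is $\sin^2h$-accurate. Consequently,
$$t_{\mathcal G}\le t^\star\le\Phi(u_{\mathcal G})\le\frac{t_{\mathcal G}}{\cos^2h},\qquad \|u_{\mathcal G}-u^\star\|_\star\le\tan h\;\|u^\star\|_\star .$$

(b) Assume (W), $\varepsilon\to0$ and $\log(1/\varepsilon)=o(L)$. Then the smallest $\varepsilon$-accurate grid has $(1+o(1))\,\pi L/(2\sqrt\varepsilon)$ points, and the grids (6) attain this size.

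**Convergence of the coefficients.** The next theorem shows that the conditional rate $O(d^2)$ in [1] can fail, and it identifies the correct unconditional rate. It also gives a finite program that converges much faster than a grid.

**Theorem 3.4.**

(a) Fix $k,n,L$ and $b>\alpha$ with $b\ge\min\{\Lambda,\alpha+2L/\beta\}$. Let $u_d$ be the solution on the uniform grid of spacing $d$ on $[\alpha,b]$, endpoints included. Then $\|u_d-u^\star\|_\star=O(d)$.

(b) There are noiseless instances, with arbitrarily large $k$, $L=\lfloor0.558\log k\rfloor$ and $b=6.5L$, in which $\limsup_{d\to0}\|u_d-u^\star\|_\star/d>0$.

(c) For every odd $m\ge L$, there is an explicit semidefinite program, with two blocks of order $m+1$ and $L+1$ blocks of order two, whose solution $\tilde u$ satisfies
$$\Phi(\tilde u)\le\frac{t^\star}{(1-\delta_m)^2},\qquad \delta_m=\mathbb P(\mathrm{Poisson}(2L)>m)\le\frac{(2L)^{m+1}}{(m+1)!}.$$
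By (4), both the value and the coefficients converge superexponentially in $m$.

## 4 Numerical values

The table evaluates the constants for the degrees used in [1].

| Channel | Limit of $L/\log k$ | Constant in [1] | Limit of $\Lambda/L$ | $2/\beta$ |
|---|---|---|---|---|
| Noiseless | 0.558 | 6.5 (proved) | 4.24 | 2 |
| $\eta=0.5$ | 0.279 | 2 (empirical) | 15.75 | 5.08 |
| $\eta=1$ | 0.558 | 2 (empirical) | 5.94 | 3.16 |
| $\eta=1.5$ | 0.837 | 2 (empirical) | 3.55 | 2.57 |

For noiseless samples with $k=10^6$ we have $L=7$. The interval $[\alpha,45.5]$ can then be replaced by $[\alpha,\alpha+14]$, and a grid (6) with 150 points determines $t^\star$ within one percent.

The last condition in (W) holds for the row $\eta=0.5$. In the other rows the length $2L/\beta$ is sufficient, but we do not claim that it is necessary for small samples. The divergence in Theorem 3.2(b) is asymptotic and worst-case, so it does not contradict the experiments in [1].

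# Supplement

## 5 Proof of Theorem 3.1

### 5.1 The exact criterion

A number $b$ has the property defining $\Lambda$ exactly when every $g(u,\cdot)$ is nonincreasing on $(b,\infty)$. We must therefore decide when the quadratic form
$$\partial_\lambda g=-\frac1k\sum_l\sigma_lp_lu_l^2-2\Big(\sum_lp_lu_l\Big)\Big(\sum_l\sigma_lp_lu_l\Big)$$
is negative semidefinite. This is also the starting point in [1].

Note that $\sigma_0=\beta>0$. If some $\sigma_l<0$, the form has a positive diagonal entry. If some $\sigma_l=0$, its $(l,l)$ entry vanishes and its $(0,l)$ entry does not. In either case it is not negative semidefinite.

If all $\sigma_l>0$, put $v_l=u_l\sqrt{\sigma_lp_l}$, $y_l=\sqrt{p_l/\sigma_l}$ and $y_l'=\sqrt{p_l\sigma_l}$. The form becomes $-|v|^2/k-2\langle y,v\rangle\langle y',v\rangle$. The largest eigenvalue of $-(yy'^T+y'y^T)$ is $|y||y'|-\langle y,y'\rangle=\Delta$. Thus the form is negative semidefinite exactly when $\Delta\le1/k$, which proves (a).

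### 5.2 The nonasymptotic bounds

Let $I(C)=\sup_{0<z<1}\{C(1-\phi(z))+\log z\}$. Chernoff's bound gives $F(CL)\le e^{-LI(C)}$. By (5), $I(C_\star)=L^{-1}\log k$, and this supremum is attained at $z_\star$. In particular, $C_\star z_\star\phi'(z_\star)=1$.

Since $q_l$ has degree $l$ and nonnegative coefficients,
$$\beta-l/\lambda\le\sigma_l\le\beta .\tag{7}$$
If all $\sigma_l$ lie in $[\kappa\beta,\beta]$, Kantorovich's inequality $AB\le F^2(1+\kappa)^2/(4\kappa)$ gives
$$\Delta\le\frac{(1-\sqrt\kappa)^2}{2\sqrt\kappa}\,F .$$
For $\lambda\ge1.08L/\beta$ we may take $\kappa=1-1/1.08$, and the factor is less than $1$. For $\lambda\ge C_\star L$ we have $F\le1/k$. This proves (b).

For noiseless samples, $I(C)=C-1-\log C$ when $C\ge1$, and
$$I(4.235)<1/0.558<I(4.236).$$
For $\lambda\ge4.236L$ we may take $\kappa=1-1/4.236$, and the factor is less than $0.01$. Hence
$$\Delta\le0.01\,e^{-L/0.558}\le0.01\,e^{1/0.558}/k<1/k.$$
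This proves the upper bound in (d). The lower bound in (d) follows from (c).

### 5.3 The asymptotic expansion

For $0<x<\phi'(1-)$, let $z(x)\in(0,1)$ solve $z\phi'(z)=x$. This function is smooth and has positive derivative. With $x=l/\lambda$ and $z=z(x)$, Cauchy's formula applied to (1) gives
$$p_l=z^{-l}e^{\lambda(\phi(z)-1)}\,\frac1{2\pi}\int_{-\pi}^{\pi}e^{\lambda[\phi(ze^{i\theta})-\phi(z)-ix\theta]}\,d\theta .$$
Inserting the factor $1-\phi(ze^{i\theta})$ in the integral gives $\sigma_lp_l$.

The bracket is analytic, has a double zero at $\theta=0$, and has real part at most $-\mathbb P(R=1)z(1-\cos\theta)$. Laplace's method therefore gives full expansions, uniformly for $x$ in compact sets (compare [11, Theorem VIII.8]). In particular,
$$p_l\asymp\lambda^{-1/2}z^{-l}e^{\lambda(\phi(z)-1)},\qquad \sigma_l=1-\phi(z)+\frac{b_1(x)}\lambda+O(\lambda^{-2}),\tag{8}$$
where $b_1$ is smooth.

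Under the hypothesis of (c), $z_\star=z(1/C_\star)$ stays in a compact subset of $(0,1)$. Fix a small $\delta>0$. For $\lambda\ge(C_\star-\delta)L$ and $l\le L$, all $\sigma_l$ are bounded below by a positive constant. This follows from (7) when $x\le\beta/2$, and from (8) otherwise. Hence $\Delta=O(F)$ in this range, and eventually $\Delta<1/k$ for all $\lambda\ge(C_\star+\delta)L$.

Now let $\lambda=CL$ with $|C-C_\star|\le\delta$, and put $z_L=z(L/\lambda)$. The point $z(l/\lambda)$ minimizes $z^{-l}e^{\lambda\phi(z)}$. Thus (8) gives $p_{L-1}\asymp p_L$ and
$$p_l=O(z_L^{L-l}p_L),\qquad \sigma_l-\sigma_L\asymp\frac{L-l}L\qquad(L/2\le l<L).$$
For $l<L/2$, Chernoff's bound gives $p_l=O(\sqrt L\,z_L^{L-l}p_L)$, so these terms are negligible. It follows that $A$, $B$ and $F$ are all of order $p_L$. Lagrange's identity then gives
$$AB-F^2=\sum_{i<j}p_ip_j\frac{(\sigma_i-\sigma_j)^2}{\sigma_i\sigma_j}\asymp\frac{p_L^2}{L^2},$$
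where the lower bound comes from the pair $(L-1,L)$. Therefore
$$k\,\Delta(CL)\asymp L^{-5/2}e^{-L(I(C)-I(C_\star))}.$$
The function $I$ is smooth and increasing near $C_\star$, with $I'(C_\star)=1-\phi(z_\star)$. Part (c) now follows from (a). ∎

## 6 Proof of Theorem 3.2

### 6.1 Localization for general weights

**Lemma 6.1.** Let $Q$ be a real function on $\Sigma\subset\mathbb R$, and let $K\subset\Sigma$ be compact. Suppose that $V$ is continuous on $\mathbb C$ and harmonic off $K$, that $V(z)-\log|z|$ is bounded near infinity, that $V=Q$ on $K$, and that $V\le Q$ on $\Sigma$. Given finitely many polynomials $P_j$ with $\deg P_j\le n_j$, and exponents $\theta_j>0$, put
$$H=\sum_j|P_je^{-n_jV}|^{\theta_j}.$$
Then $\sup_{\mathbb C}H=\max_KH$. In particular, $\sum_j|P_je^{-n_jQ}|^{\theta_j}$ attains its supremum over $\Sigma$ on $K$.

*Proof.* Off $K$, each summand of $H$ is the exponential of a subharmonic function. Thus $H$ is subharmonic there. It is also continuous and bounded, so infinity is a removable point and the maximum principle applies. The second sum is at most $H$ on $\Sigma$ and equals $H$ on $K$. ∎

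For a continuous admissible $Q$ on an interval, the weighted equilibrium problem supplies such a pair $(K,V)$ whenever its potential is continuous [6]. We need only an explicit case.

Let $J(y)$ be the root of $J+1/J=2y$ with $|J|\ge1$, and set
$$V(z)=1+\log|J(z-1)|+\operatorname{Re}\frac1{J(z-1)} .$$
Then $V(x)=x$ on $[0,2]$. At $x=1+\cosh\theta$ we have $x-V(x)=\sinh\theta-\theta\ge0$. So the lemma applies with $Q(x)=x$, $\Sigma=[0,\infty)$ and $K=[0,2]$.

In this section and the next we use the variable $x=\beta(\lambda-\alpha)$ and put $a=\beta\alpha$. As $u$ ranges over $\mathbb R^{L+1}$, the function $f$ ranges over all $e^{-x}P(x)$ with $\deg P\le L$, and $f(-a)=u_0$. Moreover,
$$g=e^{-x}P_1(x)+e^{-2x}P(x)^2,$$
where $\deg P_1\le L$ and $P_1\ge0$ on $[0,\infty)$. Applying Lemma 6.1 in the variable $x/L$ proves Theorem 3.2(a).

Put $D(x)=LV(x/L)-\operatorname{Re}x$. For complex $x$, the lemma also gives
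$$|g(x)|\le\Phi(u)\,e^{2\max(D(x),0)},\qquad |f(x)|\le e^{D(x)}\max_{[0,2L]}|f| .\tag{9}$$

### 6.2 Two auxiliary estimates

**Lemma 6.2.** Let $u\ne0$, $G(\xi)=g(L(1-\cos\xi))/\Phi(u)$ and $\Theta(\xi)=L'\xi+L\sin\xi$. For $\xi,\xi'\in[0,\pi]$,
$$\big|\arccos\sqrt{G(\xi)}-\arccos\sqrt{G(\xi')}\big|\le|\Theta(\xi)-\Theta(\xi')| .$$
The same holds with $f^2/\sup_{x\ge0}f^2$ in place of $g/\Phi(u)$.

*Proof.* The function $Y=2G-1$ is entire and $2\pi$-periodic, and it maps $\mathbb R$ into $[-1,1]$. Hence $U=\log|J(Y)|$ is continuous, subharmonic and zero on $\mathbb R$. At $x=L(1-\cos(\xi+i\nu))$ with $\nu\ge0$, substitution gives
$$D=L(\nu+\cos\xi\,\sinh\nu),$$
which is harmonic in $\xi+i\nu$.

On the line $\nu=L^{-1/3}$ we have $D\ge-L(\sinh\nu-\nu)\ge-0.176$. Since $|J(Y)|\le2|Y|+1\le4|G|+3$, estimate (9) gives
$$U\le\log7+2D+0.352\le2D+2.3$$
on this line. By periodicity and the maximum principle, $U\le2D+2.3L^{1/3}\nu$ throughout the strip $0\le\nu\le L^{-1/3}$.

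Near a real point where $|Y|<1$, we have $U=|\operatorname{Im}\arccos Y|$. Dividing by $\nu$ and letting $\nu\downarrow0$ gives
$$|(\arccos Y)'(\xi)|\le2L(1+\cos\xi)+2.3L^{1/3}\le2\Theta'(\xi).$$
Only finitely many points of $[0,\pi]$ have $|Y|=1$, and $\arccos Y=2\arccos\sqrt G$. Integration proves the claim. The proof for $f^2$ is the case $P_1=0$. ∎

**Lemma 6.3.** Under (W), there is $\gamma>0$ such that eventually, for all $u$ and all $x\ge0$,
$$0\le g(x)-f(x)^2\le e^{-\gamma L}\sup_{[0,\infty)}f^2 .$$

*Proof.* Normalize so that $\sup_{[0,\infty)}|f|=1$. Let $\mathcal L_j(y)=\sum_i\binom ji(-y)^i/i!$ be the Laguerre polynomials. The functions $\ell_j=e^{-x}\mathcal L_j(2x)$ are orthogonal on $[0,\infty)$, with squared norm $1/2$. Write $f=\sum_{j\le L}c_j\ell_j$. By the Cauchy–Schwarz inequality and the three-term recurrence,
$$|c_j|\le2\|\ell_j\|_1\le2\|(1+x)\ell_j\|_2=O(L).$$

Put $y=\beta\lambda=x+a$ and write $\ell_j=e^{-y}\sum_ib_iy^i/i!$. This polynomial is dominated coefficientwise by $e^a\mathcal L_j(-2(y+a))$. Therefore
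$$\sum_i|b_i|\rho^{-i}\le e^a\int_0^\infty\rho e^{-\rho y}\mathcal L_j(-2(y+a))\,dy\le e^{2a}(1+2/\rho)^j .$$
Substituting $z=\chi(\zeta)$ in (1) gives
$$e^{-y}\frac{y^i}{i!}=\sum_{l\le i}p_l\cdot[\zeta^i]\chi(\zeta)^l .$$
By Cauchy's estimate, $|[\zeta^i]\chi^l|\le\rho^{-i}$. Combining these bounds,
$$\max_l|u_l|=O\big(L^2e^{2a}(1+2/\rho)^L\big).$$
Since $g-f^2\le k^{-1}\max_lu_l^2$ and $a=o(L)$, the claim follows from (W). ∎

### 6.3 The threshold

Put $E=2\sqrt{2aL}$, which tends to infinity under (W). If $\cosh\theta=1+a/L$ with $\theta>0$, then
$$D(-a)=L(\theta+\sinh\theta)=(1+o(1))E .\tag{10}$$

We first construct a good estimator for a shortened interval. Fix $\delta\in[0,1/2]$ with $36^\delta\le e^\gamma$. Set $r=\lfloor\delta L\rfloor$, $m=L-r$ and
$$f_0(x)=e^{-x}\mathcal L_m(2x)\,T_r(1-x/m),$$
where $T_r$ is the Chebyshev polynomial. The classical bound $|e^{-x}\mathcal L_m(2x)|\le1$ for $x\ge0$ [12, (7.21.3)] gives $|f_0|\le1$ on $[0,2m]$. It also gives $|f_0|\le T_r(3)\le6^r$ on $[0,2L]$, and hence on $[0,\infty)$ by (9). By Lemma 6.3, the corresponding $g$ is at most $2$ on $[0,2m]$.

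The term of index $\lfloor\sqrt{2am}\rfloor$ in the Laguerre sum shows that $\log\mathcal L_m(-2a)\ge(2-o(1))\sqrt{2am}$. Also, $\log T_r(1+a/m)\ge(1-o(1))\,r\sqrt{2a/m}-\log2$. Thus
$$\log f_0(-a)\ge(\kappa_\delta-o(1))E,\qquad \kappa_\delta=\frac{1-\delta/2}{\sqrt{1-\delta}} .$$
Dividing $f_0$ by $-f_0(-a)$ produces an element of $Poly(L)$, so
$$\min_{u\in Poly(L)}\ \max_{0\le x\le2m}g\le e^{-2(\kappa_\delta-o(1))E}.\tag{11}$$

Taking $\delta=0$ gives $t^\star\le e^{-(2-o(1))E}$. Conversely, (9) and $|f(-a)|=1$ give $t^\star\ge e^{-2D(-a)}$. Together with (10), this proves the formula for $t^\star$. If $C>2/\beta$, then eventually $CL\ge\alpha+2L/\beta$, and $\hat u=u^\star$ by part (a).

Now let $C<2/\beta$. Choose $\delta>0$ as above, small enough that $2(1-\delta)\ge\beta C$. Then $\kappa_\delta>1$. Let $f=e^{-x}P$ be the bias function of $\hat u$, and put $M=\max_{[0,2L]}|f|$. By (11),
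$$\log|f|\le-(\kappa_\delta-o(1))E\qquad\text{on }[0,\beta CL-a].$$

Let $\omega$ be the harmonic measure of $[\beta CL-a,2L]$ at the point $-a$, in the complement of $[0,2L]$ in the Riemann sphere. The map $J(x/L-1)$ sends $-a$ to $-e^\theta$. It sends this interval to arcs of the unit circle that stay away from $-1$. The Poisson kernel therefore gives $0<\omega=O(\theta)=O(\sqrt{a/L})$.

The function $\log|P(x)|-LV(x/L)$ is subharmonic in this domain. It equals $\log|f|$ on $[0,2L]$ and equals $-D(-a)$ at $-a$. By the two-constants theorem,
$$-D(-a)\le-(1-\omega)(\kappa_\delta-o(1))E+\omega\log M .$$
Using (10), we obtain $\omega\log M\ge(\kappa_\delta-1-o(1))E$. Hence $\log M\ge c_1L$ for some $c_1>0$.

It remains to realize this bias with a distribution. The value $M$ is attained at some $\lambda_0\in[CL,\alpha+2L/\beta]$. Take the uniform distribution on $S=\lceil n/\lambda_0\rceil$ symbols, which belongs to $D_k$ because $\alpha=o(L)$. Then $0\le\lambda_0-n/S\le\lambda_0^2/n$, which is exponentially small in $L$ under (W). By Lemma 6.2, eventually $|f(\hat u,n/S)|\ge M/2$. The normalized risk is at least the squared normalized bias, which is at least
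$$\Big(\frac{SM}{2k}\Big)^2\ge\Big(\frac{\alpha M}{2\lambda_0}\Big)^2\ge e^{c_1L}$$
for large $L$. ∎

## 7 Proof of Theorem 3.3

### 7.1 The upper bound

By Theorem 3.2(a), the function $G$ of Lemma 6.2 equals $1$ at some $\xi\in[0,\pi]$. The map $\Theta$ sends $[0,\pi]$ increasingly onto $[0,\pi L']$. Thus some $\xi_j$ in (6) satisfies $|\Theta(\xi_j)-\Theta(\xi)|\le h<\pi/2$, and Lemma 6.2 gives $G(\xi_j)\ge\cos^2h$. Applying this to $u_{\mathcal G}$ and using (4) proves (a).

Taking $s=\lceil\pi L'/(2\arcsin\sqrt\varepsilon)\rceil$ proves the upper bound in (b).

### 7.2 The lower bound

Let $\mathcal G$ be $\varepsilon$-accurate. By Lemma 6.3, every $f=e^{-x}P$ with $\deg P\le L$ satisfies
$$\max_{\mathcal G}f^2\ge(1-\varepsilon')\sup_{[0,\infty)}f^2,\qquad \varepsilon'=\varepsilon+e^{-\gamma L}\sim\varepsilon .\tag{12}$$
We construct such functions with a single narrow peak at a prescribed point. Fix a small $\delta>0$. All constants below may depend on $\delta$.

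Let $N=\lfloor\delta L\rfloor$ and $m=L-2N$. The function $W(x)=xe^{-x}\mathcal L^{(1)}_{m-1}(2x)$, where $\mathcal L^{(1)}_{m-1}$ is the generalized Laguerre polynomial, satisfies [12, (5.1.2)]
$$W''+\Omega W=0,\qquad \Omega(x)=\frac{2m}x-1 .$$
Take $x_0\in X=[\delta m,(2-\delta)m]$. By Sturm's comparison theorem, $W$ has a critical point $x_1\in[x_0,x_0+O(1)]$, and necessarily $W(x_1)\ne0$. Put $W_0(t)=W(x_1+t)/W(x_1)$ for $t\ge-x_1$.

On $(0,2m)$, differentiation shows that $W^2+W'^2/\Omega$ is nondecreasing and $\Omega W^2+W'^2$ is nonincreasing. Beyond $2m$, the function $W^2$ is convex and tends to zero, so it decreases. These facts give the following bounds:

- $|W_0(t)|\le1$ for $t\le0$;
- $|W_0(t)|\le\sqrt{\Omega(x_1)/\Omega(x_1+t)}=1+O(t/L)$ for $0\le t\le\delta m/2$;
- $|W_0(t)|=O(L)$ for all $t$, because $W_0'=O(1)$ for $0\le t\le2m-x_1$.

The differential equation also gives $W_0(t)^2=1-\Omega(x_1)t^2+O(|t|^3)$ for $|t|\le1$.

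To suppress the other peaks, use the Fejér factor
$$K(t)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2,\qquad \sin\theta=\frac t{3L}.$$
This is a polynomial of degree $2N-2$ in $t$, with $K(0)=1$. We have $K\le(N\sin\theta)^{-2}$, and $1-K\gtrsim(N\theta)^2$ when $N|\theta|\le\pi$. Hence $0\le K(t)\le1/(1+ct^2)$ for $|t|\le3L$.

The function $f(x)=W_0(x-x_0)K(x-x_0)$ has the form required in (12), and $f(x_0)=1$. By the preceding bounds, there are constants $t_0,c'>0$ such that, for large $L$,
$$f(x)^2\le\begin{cases}1-(1-\delta)\,\Omega(x_0)(x-x_0)^2,&|x-x_0|\le t_0,\\ 1-c',&|x-x_0|>t_0,\quad 0\le x\le3L.\end{cases}$$
For $x\ge3L$, estimate (9) gives $|f(x)|\le e^{-0.4L}$.

Once $\varepsilon'$ is small, (12) therefore forces a point $x\in\mathcal G$ with
$$(1-\delta)\,\Omega(x_0)(x-x_0)^2\le\varepsilon'.$$
On subintervals of $X$ of bounded length, $\Omega$ is constant up to a factor $1+O(1/L)$. So the points $x_0$ served by one grid point have measure at most $(2+o(1))\sqrt{\varepsilon'/(1-\delta)}$ with respect to $\sqrt\Omega\,dx$.

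Since $\int_0^{2m}\sqrt\Omega\,dx=\pi m$, the measure of $X$ is $\pi L(1-O(\sqrt\delta))$, here with an absolute implied constant. Comparing the two measures and then letting $\delta\to0$ gives $|\mathcal G|\ge(1-o(1))\,\pi L/(2\sqrt\varepsilon)$. ∎

## 8 Proof of Theorem 3.4

### 8.1 The unconditional rate

By homogeneity and compactness, $|\partial_\lambda^2g(u,\lambda)|\le c\,\Phi(u)$ on $[\alpha,b]$ for all $u$. By Theorems 3.1 and 3.2, $\Phi(u)$ is attained in $[\alpha,b]$, either at an endpoint or at a critical point. Taylor's formula shows that the uniform grid is $O(d^2)$-accurate. Thus $\Phi(u_d)-t^\star=O(d^2)$, and (4) proves (a). This is the usual argument for a minimum of order two [9].

### 8.2 Sharpness

We find an instance with exactly two active constraints, one at $\alpha$ and one in the interior. Write $c_0=0.558$ and $\Pi=\sum_{l=1}^Lp_l$. The minimizer $\bar u$ of the single function $g(\cdot,\alpha)$ on $Poly(L)$ has
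$$\bar u_1=\dots=\bar u_L=\frac{p_0(\alpha)}{1/k+\Pi(\alpha)} .$$
If $\alpha$ maximizes $g(\bar u,\cdot)$ on $[\alpha,\infty)$, then $u^\star=\bar u$.

*Step 1: a limiting profile.* Let $k\to\infty$ with $\kappa=e^\alpha/k$ in a compact subset of $(0,\infty)$. Then $L/\alpha\to c_0$ and $k\Pi(\alpha)\to\infty$. The weights $p_l(\alpha)/\Pi(\alpha)$ decay geometrically as $l$ decreases from $L$. Hence
$$\frac{\Pi(\alpha+y)}{\Pi(\alpha)}=e^{-y}\sum_{l=1}^L\frac{p_l(\alpha)}{\Pi(\alpha)}\Big(1+\frac y\alpha\Big)^l\longrightarrow e^{-(1-c_0)y}$$
locally uniformly in complex $y$. For $y\ge0$ the ratio is eventually at most $e^{-0.4y}$. Consequently,
$$\frac{g(\bar u,\alpha+y)}{p_0(\alpha)^2}=\Gamma_\kappa(y)+o(1),\qquad \Gamma_\kappa(y)=\kappa e^{-y}+\big(e^{-(1-c_0)y}-e^{-y}\big)^2 .$$
This holds uniformly on $[0,\infty)$, and locally uniformly for all derivatives.

Put
$$\kappa_0=\max_{y>0}\frac{(e^{-(1-c_0)y}-e^{-y})^2}{1-e^{-y}},$$
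and let $y_1>0$ attain the maximum. We always have $\Gamma_\kappa'(0)=-\kappa<0$. For $\kappa>\kappa_0$, the only maximizer of $\Gamma_\kappa$ is $0$. For $\kappa<\kappa_0$, the point $0$ is not a maximizer.

The exponential sum $\Gamma_{\kappa_0}-\kappa_0$ has decay rates $0<2-2c_0<1<2-c_0<2$, with coefficient signs $-,+,+,-,+$. By Descartes' rule for exponential sums, it has at most three real zeros, counted with multiplicity. Thus $0$ and $y_1$ are its only maximizers on $[0,\infty)$, and $\Gamma_{\kappa_0}''(y_1)<0$.

*Step 2: choice of the instance.* Given a large $L$, put $k_1=e^{(L+1/2)/c_0}$ and $n=\lceil k_1\log k_1\rceil$. Keep $n$ fixed and vary $k$ so that $\kappa$ runs through $[\kappa_0/2,2\kappa_0]$. Then $\log k=\log k_1+O(1/L)$, so $\lfloor c_0\log k\rfloor=L$ throughout.

Let $Z$ be the set of these $k$ for which $\alpha$ maximizes $g(\bar u,\cdot)$. It is closed, and by Step 1 it is nonempty and proper. Choose $k_0\in Z$ that is a limit of points outside $Z$. Again by Step 1, its value of $\kappa$ tends to $\kappa_0$ as $L\to\infty$.

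Fix a large $L$. At $k_0$ we have $u^\star=\bar u$, and the following properties hold.

(i) The function $g(u^\star,\cdot)$ has negative derivative near $\alpha$. Near $\alpha+y_1$ it has negative second derivative and a critical point $\lambda_1$. Outside these two neighborhoods it stays below its value at $\alpha$ by a positive margin.

(ii) Let
$$v(\lambda)=\nabla_{u_1,\dots,u_L}\,g(u^\star,\lambda)=2\Big(p_l(\lambda)\big(u_l^\star/k+f(u^\star,\lambda)\big)\Big)_{l=1}^L .$$
Then $v(\lambda_1)$ and $v'(\lambda_1)$ are linearly independent.

To see (ii), note that $f>0$ near $\lambda_1$ and that $\bar u_1=\dots=\bar u_L>0$. So $v$ is a positive scalar multiple of $(p_l)_{l=1}^L$ there, while $p_l'/p_l=l/\lambda-1$ depends on $l$.

The unique minimizer $u^\star$ depends continuously on $k$, so (i) and (ii) persist near $k_0$. Fix such a nearby $k\notin Z$. By (i), condition (3) reads
$$\mu_0v(\alpha)+\mu_1v(\lambda_1)=0.$$
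Since $v(\lambda_1)\ne0$, we have $\mu_0>0$, so $\alpha$ is a maximizer. If $v(\alpha)=0$, then $u^\star=\bar u$ and $k\in Z$, a contradiction. Hence $v(\alpha)$ is a nonzero multiple of $v(\lambda_1)$.

*Step 3: the grid error.* Let $d=(b-\alpha)/N$ and $\theta=(\lambda_1-\alpha)/(b-\alpha)$. Since $L$ is large, $0<\theta<1/8$. The fractional part $\{N\theta\}$ therefore lies in $[1/8,1/4]$ for infinitely many $N$.

Suppose that $u_d-u^\star=o(d)$ along these $N$. The interior local maximum of $g(u_d,\cdot)$ is then at $\lambda_1+o(d)$. By (i), the only grid points that can be active are $\alpha$ and $\lambda_d=\lambda_1-\{N\theta\}d$. The optimality condition on the grid gives
$$(1-\mu_d)v(\alpha)+\mu_dv(\lambda_d)=o(d)$$
for some $\mu_d\in[0,1]$. Since $v(\alpha)\ne0$, the weight $\mu_d$ stays away from zero.

Project this identity onto the orthogonal complement of $v(\lambda_1)$. We obtain
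$$\mu_d(\lambda_d-\lambda_1)\,v'(\lambda_1)^\perp=o(d).$$
This contradicts (ii), because $|\lambda_d-\lambda_1|\ge d/8$. Part (b) follows.

### 8.3 The semidefinite program

In the variable $x=\beta(\lambda-\alpha)$, write $p_l=e^{-x}\tilde q_l(x)$. Let $e_m(x)=\sum_{j\le m}x^j/j!$, and let $g_m$ be obtained from (2) by replacing each $p_l$ with $\tilde q_l/e_m$. On $[0,2L]$ we have $1-\delta_m\le e^{-x}e_m(x)\le1$, so
$$g\le g_m\le(1-\delta_m)^{-2}g .$$
By Theorem 3.2(a), the minimizer $\tilde u$ of $\max_{[0,2L]}g_m$ satisfies the bound in (c).

By Schur complements, $\tilde u$ is found by minimizing $t$ over $(t,u,w)$ subject to $u_0=-1$ and
$$\begin{pmatrix}w_l&u_l\\u_l&1\end{pmatrix}\succeq0\quad(0\le l\le L),\qquad \begin{pmatrix}te_m-k^{-1}\sum_lw_l\tilde q_l&\sum_lu_l\tilde q_l\\ \sum_lu_l\tilde q_l&e_m\end{pmatrix}\succeq0\quad\text{on }[0,2L].$$

By [13], a symmetric matrix polynomial of degree at most $m=2r+1$ is positive semidefinite on $[0,2L]$ if and only if it equals
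$$xB_1(x)^TB_1(x)+(2L-x)B_2(x)^TB_2(x)$$
for matrix polynomials $B_1,B_2$ of degree at most $r$. For a $2\times2$ matrix, each product $B_i^TB_i$ is described by a positive semidefinite Gram matrix of order $2(r+1)=m+1$. Matching coefficients gives linear constraints, and hence the program in (c). ∎
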